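\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}{\mathtt{C}_{\mathtt{P}}}
\newcommand{\zne}{z^{\mathtt{NE}}}
\newcommand{\sst}{\sigma^{\star}}
\newcommand{\Pst}{P^{\star}}
\newcommand{\Ist}{I^{\star}}
\newcommand{\Nst}{N^{\star}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{Bi-directional Mutation at Two-Allele Sites Sustains Waves\\
in Well-Mixed SIS Epidemics Only under Epistasis}
\author{Claude}
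\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when mutation can sustain waves in a well-mixed susceptible-infected-susceptible (SIS) epidemic. A strain is a genome of $n$ two-allele sites, each mutating in both directions at its own rates; $n=1$ is the bi-virus model of Maitra, Hota and Srivastava. The answer depends on epistasis, the interaction between sites. If sites contribute additively to transmission and recovery, then at every fixed protection level the endemic equilibrium is globally asymptotically stable whenever it exists, for all $n$ and all mutation rates. Conversely, every nonzero pattern of interactions can be completed by additive effects, mutation rates and a protection level so that an attracting periodic orbit exists and almost no trajectory converges. For large $n$, non-convergence occurs even among nearly identical strains with one common mutation rate. The same division appears in the protection game. Without epistasis, the stationary Nash equilibrium is unique and explicit, and slow Smith revision reaches it from every infected initial state. In our oscillating examples, there is an interval of protection costs on which no stationary Nash equilibrium exists and slow Smith revision almost never converges.
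\end{abstract}

\section{Introduction}

Recurrent waves of an infectious disease are often attributed to two causes: the pathogen mutates, and people adjust their protection. Maitra, Hota and Srivastava \cite{MHS} combined both in an SIS model with two strains that mutate into one another. They proved global stability of the endemic equilibrium when both transmission rates are sufficiently large, characterized the stationary Nash equilibrium (SNE) of the protection game, and observed in simulations that Smith learning converges to it. Their stability proof rests on index theory and Dulac's criterion, which are planar tools. It therefore does not show whether convergence is a property of mutation or a consequence of having only two strains. This matters for the game as well, since the definition of an SNE requires a stable epidemic equilibrium.

Much less is known for many strains. Meehan et al.\ \cite{Meehan} obtained reproduction numbers and endemic states for acyclic mutation graphs. The global stability results that we know for related single-resource models with many types are perturbative. They require rare mutation \cite{DP}, nearly identical growth functions \cite{DDGP}, or a small dilution rate in a chemostat \cite{BCC}; the last of these papers lists the construction of a Lyapunov function under mutation as an open question. Oscillations are known in models with staged immunity \cite{HSD}, infection-driven immune escape \cite{RLMK}, or dynamic social distancing \cite{CPG}.

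We read the model of \cite{MHS} as describing one site of a genome, and study genomes with $n$ such sites and hence $2^n$ strains. The sites share a single pool of susceptible individuals. The model has \emph{no epistasis} if the transmission and recovery rates of a strain are sums of contributions from its sites.

Our first result is that, without epistasis, the endemic equilibrium is globally asymptotically stable whenever it exists. The protection level may be fixed or may increase with prevalence. There is no restriction on $n$, on the sizes or signs of the site effects, or on the positive mutation rates. The main step is a dissipation inequality for one site, which holds for an arbitrary time-varying supply of susceptibles and can therefore be summed over the genome.

Our second result is that no interaction can be admitted into this theorem. For every nonzero pattern of interactions, there are additive effects, mutation rates and a fixed protection level for which the epidemic has an attracting periodic orbit, and the prevalence of almost every trajectory has no limit. Two sites suffice. With many sites, almost-everywhere non-convergence also occurs when all strains are nearly identical and all mutation rates are equal.

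We then turn to the game. Without epistasis we give the unique SNE explicitly and prove global convergence of the coupled epidemic and Smith dynamics when revision is slow. With epistasis, selfish protection can destabilize an endemic state that is locally stable in the unprotected population, so that the game has no SNE.

Several ingredients come from earlier work. In population genetics, additive fitness gives a Lyapunov function \cite{Ewens}, while epistasis with recombination \cite{Akin} and diploid selection with mutation \cite{Hofbauer} can give cycles. The product form of additive mutation--selection models is classical \cite{BW}. Those results concern constant fitnesses. Our model has neither diploidy nor recombination, and its difficulty is that the fitnesses change with the susceptible pool. Our dissipation inequality is a counterclockwise property in the sense of Angeli \cite{Angeli}. Our oscillating examples reduce to the logistic equation with a gamma-distributed delay \cite{Cushing}, and their lag mechanism is related to that of \cite{HSD}.

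Section~\ref{sec:model} defines the model. Section~\ref{sec:stable} proves global stability without epistasis, and Section~\ref{sec:waves} states the converse. Section~\ref{sec:game} treats the game, Section~\ref{sec:example} gives an explicit example, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\subsection{Notation and Background}

We write $\phi(A)$ for the largest real part of an eigenvalue of $A$, $\one$ for the vector of ones, $|\cdot|_1$ for the $\ell^1$ norm, and $[a]_+=\max(a,0)$. Hilbert's projective distance between positive vectors is
\[
\dH(x,y):=\max_{g,h}\ln\frac{x_g\,y_h}{x_h\,y_g}.
\]
Positive probability vectors satisfy $x_g\ge e^{-\dH(x,y)}y_g$ for all $g$, and hence $|x-y|_1\le 2\dH(x,y)$. Besides the Perron--Frobenius and Hopf theorems, we use the following two results.

\begin{proposition}[Birkhoff \cite{Birkhoff}]\label{prop:birkhoff}
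If all entries of a square matrix $\Phi$ lie in $[a,b]$ with $a>0$, then $\dH(\Phi x,\Phi y)\le\frac{b-a}{b+a}\,\dH(x,y)$ for all positive $x,y$.
\end{proposition}

\begin{proposition}[Fenichel \cite{Fenichel}]\label{prop:fenichel}
Consider the smooth system
\[
x'=f(x,y,\delta),\qquad \delta y'=-Dy+\delta\,\tilde f(x,y,\delta),
\]
where $D$ is a constant positive diagonal matrix. Over any compact set of values of $x$, and for small $\delta>0$, it has an exponentially attracting, locally invariant manifold $y=O(\delta)$. The vector field on this manifold tends in $C^1$ to the reduced field $f(x,0,0)$. In particular, hyperbolic attracting periodic orbits of the reduced field persist as such. Equilibria with nonsingular Jacobian also persist, and retain an eigenvalue with positive real part if they have one.
\end{proposition}

An equilibrium whose Jacobian has an eigenvalue with positive real part is called \emph{linearly unstable}.

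\section{Multi-Site SIS Mutation Model with Protection Adoption}\label{sec:model}

A strain is an element $g$ of $\G=\{0,1\}^n$. It has transmission rate $\beta_g>0$ and recovery rate $\gamma_g>0$. Within an infected host, site $i$ mutates from $0$ to $1$ at rate $q_i^+>0$ and from $1$ to $0$ at rate $q_i^->0$. Let $M$ be the matrix with zero column sums whose entry $M_{hg}$, $h\ne g$, is the rate from $g$ to $h$. It is Metzler and irreducible.

Let $I_g$ be the fraction of the population infected by strain $g$. We call $N:=\one^\top I$ the \emph{prevalence} and $P:=I/N$ the \emph{composition}. As in \cite{MHS}, a fraction $z\in[0,1]$ of the susceptible individuals adopts protection, which multiplies their infection rate by $\alpha\in(0,1)$. Put $w(z):=1-(1-\alpha)z$, $B:=\diag(\beta)$ and $\Gamma:=\diag(\gamma)$. The dynamics are
\begin{equation}\label{eq:model}
\dot I=A(\sigma)I,\qquad A(\sigma):=\sigma B-\Gamma+M,\qquad \sigma:=w(z)(1-N).
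\end{equation}
Thus $\sigma\in[0,1]$ is the effective susceptible fraction. The set $\Omega:=\{I\ge0:\ N\le1\}$ is positively invariant, because $A(\sigma)$ is Metzler and $\dot N<0$ when $N=1$. By irreducibility, $I(0)\neq0$ implies that $I(t)$ is positive for all $t>0$. For $n=1$, \eqref{eq:model} is the bi-directional model of \cite{MHS}.

\begin{definition}
A function $f:\G\to\mathbb R$ is \emph{additive} if it is an affine function of $(g_1,\dots,g_n)$. The model has \emph{no epistasis} if $\beta$ and $\gamma$ are both additive. Two pairs $(\beta,\gamma)$ and $(\hat\beta,\hat\gamma)$ have \emph{the same interactions} if $\beta-\hat\beta$ and $\gamma-\hat\gamma$ are additive.
\end{definition}

A function is additive exactly when its mixed difference $f_{11}-f_{10}-f_{01}+f_{00}$ vanishes on every two-dimensional face of $\G$. For $n=1$ every function is additive.

\section{Equilibria and their Stability}\label{sec:stable}

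\subsection{Equilibria for Arbitrary Rates}

By the Perron--Frobenius theorem, $\phi(A(\sigma))$ is continuous, strictly increasing and unbounded in $\sigma$. It is negative at $\sigma=0$, where all column sums are negative. Let $\sst>0$ be its unique zero, so that $1/\sst$ is the reproduction number without protection. Choose positive vectors $\Pst$ and $v$ with
\[
A(\sst)\Pst=0,\qquad \one^\top\Pst=1,\qquad v^\top A(\sst)=0 .
\]
None of these depends on $z$. Throughout the paper we write $u:=\sigma-\sst$. Then
\begin{equation}\label{eq:v}
\tfrac{d}{dt}\,v^\top I=u\,v^\top BI .
\end{equation}

\begin{lemma}\label{lem:eq}
Fix $z\in[0,1]$ and let $w=w(z)$.
\begin{enumerate}[(a)]
\item If $w\le\sst$, the disease-free equilibrium is globally asymptotically stable.
\item If $w>\sst$, the only nonzero equilibrium in $\Omega$ is $\Ist(z):=(1-\sst/w)\Pst$. The disease-free equilibrium is unstable and attracts no nonzero trajectory.
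\item If $N(t)$ converges, then $I(t)$ converges to an equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a) we have $u\le-wN$, so $v^\top I$ is a strict Lyapunov function by \eqref{eq:v}. For (b), a nonzero equilibrium is a nonnegative null vector of $A(\sigma)$, which forces $\sigma=\sst$ and $P=\Pst$. By \eqref{eq:v}, $v^\top I$ grows exponentially while $N$ is small.

For (c), we may assume that $N\to N_\infty>0$. Let $\sigma_\infty=w(1-N_\infty)$. The positive matrix $e^{A(\sigma_\infty)}$ maps the limit set of the trajectory onto itself. This set therefore has finite $\dH$-diameter, and by Proposition~\ref{prop:birkhoff} the diameter is zero. Since $N$ is constant on the set, it is a single point.
\end{proof}

Part (b) extends the observation in \cite{MHS} that protection does not change the equilibrium ratio of the two strains.

\subsection{A Dissipation Inequality without Epistasis}

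For the rest of this section the model has no epistasis. We label the alleles so that
\[
\beta_g=\beta_0+\sum_{i}b_ig_i,\qquad \gamma_g=\gamma_0+\sum_ic_ig_i,\qquad b_i\ge0 .
\]
Here $\beta_0>0$, and the $c_i$ may have either sign. In this subsection $\sigma:[0,\infty)\to[0,1]$ is an \emph{arbitrary} continuous function, so that $\dot I=A(\sigma(t))I$ is a linear system.

The matrix $A(\sigma)$ equals $(\sigma\beta_0-\gamma_0)\mathrm{Id}$ plus the Kronecker sum of the matrices
\[
A_i(\sigma):=\begin{bmatrix}-q_i^+&q_i^-\\ q_i^+&\sigma b_i-c_i-q_i^-\end{bmatrix}.
\]
Hence a tensor product of solutions of $\dot x_i=A_i(\sigma(t))x_i$ solves the linear system, up to a scalar factor. The share $p_i$ of the second coordinate of $x_i$ obeys
\begin{equation}\label{eq:site}
\dot p_i=(\sigma b_i-c_i)\,p_i(1-p_i)+q_i^+(1-p_i)-q_i^-p_i ,
\end{equation}
which leaves $(0,1)$ invariant. The composition of the product solution is
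\[
\Pi(p)_g:=\prod_ip_i^{g_i}(1-p_i)^{1-g_i}.
\]
Put $r_i:=\sst b_i-c_i$. At $\sigma=\sst$, the right side of \eqref{eq:site} is a polynomial of degree at most two, positive at $0$ and negative at $1$. It has a unique zero $p_i^\star\in(0,1)$, and \eqref{eq:site} can be written as
\begin{equation}\label{eq:site2}
\dot p_i=-\mu_i(p_i)\,(p_i-p_i^\star)+u\,b_ip_i(1-p_i).
\end{equation}
Here $\mu_i$ is affine with slope $r_i$, and $\mu_i(0)=q_i^+/p_i^\star>0$, $\mu_i(1)=q_i^-/(1-p_i^\star)>0$. The vector $\Pi(p^\star)$ is a positive eigenvector of $A(\sst)$, so $\Pst=\Pi(p^\star)$. Likewise, $\sst$ is the root of the scalar equation
\begin{equation}\label{eq:threshold}
\sigma\beta_0-\gamma_0+\sum_i\phi(A_i(\sigma))=0 .
\end{equation}

The next lemma is the key estimate. We drop the index $i$ in it.

\begin{lemma}\label{lem:site}
Suppose $b>0$, and define
\[
W(p):=\frac{|r|}{b}\Big(p^\star\ln\frac{p^\star}{p}+(1-p^\star)\ln\frac{1-p^\star}{1-p}\Big)\ge0 .
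\]
Along every solution of \eqref{eq:site2} in $(0,1)$,
\[
\dot W\le u\,\big(u\,bp+r(p-p^\star)\big).
\]
\end{lemma}

\begin{proof}
Let $\xi=p-p^\star$. Since $W'(p)=|r|\xi/(bp(1-p))$,
\[
\dot W=|r|\,u\xi-\frac{|r|\,\mu(p)\,\xi^2}{bp(1-p)} .
\]
If $r\ge0$, then $\dot W\le ru\xi$ and the claim follows. If $r<0$, then $\mu(p)=\mu(1)+|r|(1-p)\ge|r|(1-p)$. Therefore
\[
u(ubp+r\xi)-\dot W\ \ge\ u^2bp+2ru\xi+\frac{r^2\xi^2}{bp}\ =\ \frac{(ubp+r\xi)^2}{bp}\ \ge\ 0. \qedhere
\]
\end{proof}

We now sum over sites and remove the restriction to product solutions.

\begin{proposition}\label{prop:diss}
Suppose the model has no epistasis. There are $C,\omega>0$, depending only on $\beta$, $\gamma$ and $M$, with the following property. Let $\sigma:[0,\infty)\to[0,1]$ be continuous, let $I$ be a positive solution of $\dot I=A(\sigma(t))I$, and put $d_0:=\dH(I(0),\Pst)$. Then for all $T\ge0$,
\begin{align}
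\int_0^Tu\,\frac{\dot N}{N}\,dt&\ \ge\ \frac{\beta_0}{2}\int_0^Tu^2\,dt-Cd_0^2,\label{eq:diss}\\
|P(T)-\Pst|_1&\ \le\ Cd_0e^{-\omega T}+C\int_0^Te^{-\omega(T-t)}|u(t)|\,dt.\label{eq:comp}
\end{align}
\end{proposition}

\begin{proof}
Let $p$ solve \eqref{eq:site} with the same $\sigma(t)$ and with $p(0)=p^\star$. Every transition matrix of the linear system over a positive time is positive. Over a unit time it lies entrywise between $e^{A(0)}$ and $e^{A(1)}$. Applying Proposition~\ref{prop:birkhoff} to $I$ and the product solution gives
\begin{equation}\label{eq:forget}
|P(t)-\Pi(p(t))|_1\le Cd_0e^{-\omega t}.
\end{equation}
Decrease $\omega$ so that every $\mu_i\ge\omega$ on $[0,1]$. By \eqref{eq:site2},
\[
|p_i(T)-p_i^\star|\le b_i\int_0^Te^{-\omega(T-t)}|u(t)|\,dt .
\]
Since $\Pi$ is Lipschitz, this proves \eqref{eq:comp}.

The columns of $M$ sum to zero, so $\dot N/N=(\sigma\beta-\gamma)^\top P$. For the same reason,
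\[
\sst\beta_0-\gamma_0+\sum_ir_ip_i^\star=\one^\top A(\sst)\Pst=0 .
\]
Replacing $P$ by $\Pi(p)$ and using \eqref{eq:forget}, we obtain
\[
\frac{\dot N}{N}=u\beta_0+\sum_i\big(u\,b_ip_i+r_i(p_i-p_i^\star)\big)+e(t),\qquad|e(t)|\le Cd_0e^{-\omega t}.
\]
A site with $b_i=0$ has $p_i\equiv p_i^\star$ and contributes nothing to the sum. Multiplying by $u$ and applying Lemma~\ref{lem:site} to the other sites yields
\[
u\,\frac{\dot N}{N}\ \ge\ \frac{\beta_0}{2}u^2+\sum_{i:\,b_i>0}\dot W_i-\frac{e(t)^2}{2\beta_0}.
\]
Each $W_i$ is nonnegative and vanishes at $t=0$, so integration gives \eqref{eq:diss}.
\end{proof}

\subsection{Global Stability of the Endemic Equilibrium}

\begin{theorem}\label{thm:gas}
Suppose the model has no epistasis. Let $z$ be constant, or more generally a nondecreasing Lipschitz function $z(N)$ of the prevalence, and suppose $w(z(0))>\sst$. Then \eqref{eq:model} has a unique endemic equilibrium. It is stable and attracts every trajectory in $\Omega\setminus\{0\}$.
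\end{theorem}

\begin{proof}
The function $F(N):=w(z(N))(1-N)$ is Lipschitz and strictly decreasing, with $F(0)>\sst>F(1)$. Let $F(\Nst)=\sst$. As in Lemma~\ref{lem:eq}, the only endemic equilibrium is $\Nst\Pst$. Define
\[
V(N):=\int_{\Nst}^N\frac{\sst-F(y)}{y}\,dy .
\]
This function vanishes at $\Nst$ and increases strictly as $N$ moves away from $\Nst$. Along trajectories, $\dot V=-u\dot N/N$. We may assume that $I(0)$ is positive. By \eqref{eq:diss},
\begin{equation}\label{eq:lyap}
V(N(T))+\frac{\beta_0}{2}\int_0^Tu^2\,dt\ \le\ V(N(0))+Cd_0^2\qquad\text{for all }T\ge0 .
\end{equation}
Thus $u=F(N)-\sst$ is square integrable. It is also Lipschitz in $t$, so $u\to0$ and $N\to\Nst$. By \eqref{eq:comp}, $P\to\Pst$.

The right side of \eqref{eq:lyap} tends to zero as $I(0)\to\Nst\Pst$. Hence $\sup_t|N-\Nst|$ and $\int_0^\infty u^2\,dt$ tend to zero. By \eqref{eq:comp} and the Cauchy--Schwarz inequality, so does $\sup_t|P-\Pst|_1$. This proves stability.
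\end{proof}

\begin{remark}
For $n=1$ and constant $z$, the theorem replaces the lower bound on the transmission rates assumed in \cite{MHS} by the threshold condition $w(z)>\sst$, which is necessary by Lemma~\ref{lem:eq}.
\end{remark}

\section{Sustained Waves under Epistasis}\label{sec:waves}

We now show that Theorem~\ref{thm:gas} fails for every nonzero pattern of interactions, whatever its sign or size.

\begin{theorem}\label{thm:waves}
Let $n\ge2$ and $\alpha\in(0,1)$, and let $\hat\beta,\hat\gamma:\G\to\mathbb R$ be functions that are not both additive. There are positive rates $(\beta,\gamma)$ with the same interactions as $(\hat\beta,\hat\gamma)$, positive mutation rates, and $z_0\in(0,1)$ such that the following hold.
\begin{enumerate}[(a)]
\item At $z=z_0$, \eqref{eq:model} has a hyperbolic attracting periodic orbit in $\Omega$, on which $N$ is not constant.
\item At $z=z_0$, the endemic equilibrium exists and is linearly unstable, and $N(t)$ has no limit for Lebesgue almost every $I(0)\in\Omega$.
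\item At $z=0$, the endemic equilibrium exists and is locally exponentially stable.
\end{enumerate}
These properties persist under small changes of all parameters.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:waves}.
\end{proof}

Together with Lemma~\ref{lem:eq}(a) and Theorem~\ref{thm:gas}, this gives an exact characterization.

\begin{corollary}\label{cor:iff}
Fix $n\ge1$, $\alpha\in(0,1)$ and $\hat\beta,\hat\gamma:\G\to\mathbb R$. The following are equivalent.
\begin{enumerate}[(i)]
\item Every trajectory of \eqref{eq:model} converges, for all positive $(\beta,\gamma)$ with the same interactions as $(\hat\beta,\hat\gamma)$, all positive mutation rates and all fixed $z$.
\item Both $\hat\beta$ and $\hat\gamma$ are additive.
\end{enumerate}
\end{corollary}

\begin{remark}
The corollary does not say that every epistatic model oscillates, since the additive effects and mutation rates are chosen in the proof. The mechanism is as follows. A rare strain with rapid transmission and recovery feeds a slow strain, which feeds a second slow strain carrying most infections. Susceptibles are depleted two mutational steps after the first strain grows, and this lag causes an overshoot. Epistasis is used to make the fourth combination of the two sites unfit.
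\end{remark}

That construction uses very unequal transmission rates and strongly biased mutation. With many sites, non-convergence needs neither. Write $|g|:=\sum_ig_i$.

\begin{theorem}\label{thm:near}
Let $0<\alpha<s<1$ and $0<\eps<1$. There are $n$, a common mutation rate $q_i^+=q_i^-=q\in(0,\eps)$, positive rates depending only on $|g|$ with
\[
|\beta_g-1|\le\eps,\qquad|\gamma_g-s|\le\eps\qquad(g\in\G),
\]
and $z_0\in(0,1)$ for which statement (b) of Theorem~\ref{thm:waves} holds.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:near}.
\end{proof}

The almost-everywhere statements rest on a standard consequence of linear instability. We need a version that allows a nonsmooth perturbation, because the Smith dynamics are only Lipschitz.

\begin{lemma}\label{lem:null}
Consider $\dot x=f(x)+k\tilde f(x)$ on $\mathbb R^d$, with $f$ of class $C^1$ and $\tilde f$ locally Lipschitz. Suppose that $f(x^\star)=\tilde f(x^\star)=0$ and that $J:=Df(x^\star)$ has $\phi(J)>0$. For all sufficiently small $k\ge0$, the set of initial states whose trajectories converge to $x^\star$ has measure zero.
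\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,\phi(J))$ different from the real part of every eigenvalue of $J$. Solve the Lyapunov equation on the stable and unstable subspaces of $J-\vartheta\,\mathrm{Id}$. This gives a quadratic form $Q$, with $Q(y_0)>0$ for some $y_0$, such that $\dot Q\ge2\vartheta Q+|y|^2$ along $\dot y=Jy$.

Let $U$ be a small closed ball about $x^\star$, and let $k$ be small. The difference $y$ of two solutions in $U$ then satisfies $\frac{d}{dt}Q(y)\ge2\vartheta Q(y)$. If both solutions remain in $U$ forever, it follows that $Q(y(0))\le0$. Hence the closed set $U_\infty$ of states that remain in $U$ forever meets each line parallel to $y_0$ at most once. By Fubini's theorem, $U_\infty$ is null. Every trajectory converging to $x^\star$ lies in $U_\infty$ at some integer time. The backward flow is locally Lipschitz where it is defined, so it preserves null sets.
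\end{proof}

\section{Game-Theoretic Protection Adoption}\label{sec:game}

We use the rewards of \cite{MHS}. Protection costs $\cp>0$, and infection by strain $g$ causes a loss $\rho_g>0$. The losses are arbitrary and need not be additive. The advantage of adopting protection is
\[
\Delta R(I):=-\cp+(1-\alpha)\sum_g\rho_g\beta_gI_g .
\]

\begin{definition}[\cite{MHS}]
A pair $(I,z)$ is a \emph{stationary Nash equilibrium} if $I$ is a stable equilibrium of \eqref{eq:model} at the fixed level $z$, and
\begin{equation}\label{eq:nash}
\Delta R(I)>0\ \Rightarrow\ z=1,\qquad\Delta R(I)<0\ \Rightarrow\ z=0 .
\end{equation}
\end{definition}

Individuals revise their actions by the Smith dynamics \cite{Sandholm} with rate $k>0$:
\begin{equation}\label{eq:smith}
\dot z=k\Big((1-z)\,[\Delta R(I)]_+-z\,[-\Delta R(I)]_+\Big).
\end{equation}
The right side vanishes exactly when \eqref{eq:nash} holds. If $\sst\ge1$, then $u\le-N$, and \eqref{eq:v} shows that every trajectory of \eqref{eq:model}, \eqref{eq:smith} tends to $(0,0)$, which is the only SNE. We therefore assume $\sst<1$ in this section. Define
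\[
K:=(1-\alpha)\sum_g\rho_g\beta_g\Pst_g,\qquad \Delta R^\star(z):=-\cp+K\Big[1-\frac{\sst}{w(z)}\Big]_+ .
\]

\begin{lemma}\label{lem:rest}
With or without epistasis, the coupled system \eqref{eq:model}, \eqref{eq:smith} has exactly two rest points, $(0,0)$ and $(\Ist(\zne),\zne)$. Here $\zne=0$ if $\cp\ge K(1-\sst)$, and otherwise
\[
w(\zne)=\max\Big\{\alpha,\ \frac{\sst K}{K-\cp}\Big\}.
\]
Only the second rest point can be an SNE.
\end{lemma}

\begin{proof}
If $I=0$, then \eqref{eq:nash} forces $z=0$, where the disease-free equilibrium is unstable. Otherwise $I=\Ist(z)$ by Lemma~\ref{lem:eq}, and $\Delta R(I)=\Delta R^\star(z)$. The function $\Delta R^\star$ is continuous and nonincreasing, and it decreases strictly wherever it exceeds $-\cp$. Hence \eqref{eq:nash} has exactly one solution, which is the stated one. It satisfies $w(\zne)>\sst$.
\end{proof}

\begin{theorem}\label{thm:game}
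Let $\sst<1$, and let the losses $\rho_g>0$ be arbitrary.
\begin{enumerate}[(a)]
\item Suppose the model has no epistasis, and let $\cp>0$. Then $(\Ist(\zne),\zne)$ is the unique SNE. There is $k_0>0$ such that, for $0<k<k_0$, every trajectory of \eqref{eq:model}, \eqref{eq:smith} with $I(0)\ne0$ converges to it.
\item For the rates given by Theorem~\ref{thm:waves} or Theorem~\ref{thm:near}, there is a nonempty open interval of costs $\cp$ for which no SNE exists. For each such cost and all sufficiently small $k>0$, almost every trajectory of \eqref{eq:model}, \eqref{eq:smith} fails to converge.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim of (a) follows from Lemma~\ref{lem:rest} and Theorem~\ref{thm:gas}. Convergence is proved in Appendix~\ref{app:smith}.

For (b), $\Ist(z)$ is linearly unstable for all $z$ in an open interval around $z_0$. The map $z\mapsto K(1-\sst/w(z))$ sends this interval onto an open interval of costs, and at each such cost $\zne$ equals the corresponding $z$. By Lemma~\ref{lem:rest} there is no SNE. A convergent trajectory tends to one of the two rest points. By \eqref{eq:v}, it cannot tend to $(0,0)$ unless $I(0)=0$. At the other rest point, the Jacobian for $k=0$ is block triangular and has an eigenvalue with positive real part. Lemma~\ref{lem:null} completes the proof.
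\end{proof}

\begin{remark}
Without epistasis, the SNE for $2^n$ strains is determined by the scalar equation \eqref{eq:threshold}, the $n$ quadratic equations for $p_i^\star$, and Lemma~\ref{lem:rest}. For the rates of Theorem~\ref{thm:waves}, the endemic state is locally stable when nobody protects. Its instability in part (b) is thus brought about by the level of protection that individuals choose.
\end{remark}

\section{A Numerical Example}\label{sec:example}

The following example can be checked by hand. Take $n=2$, $\alpha=0.3$ and $q_1^-=q_2^+=20$, with the rates below in an arbitrary unit of time.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$g$&$10$&$00$&$01$&$11$\\ \hline
$\beta_g$&$5000$&$100$&$100$&$5000$\\ \hline
$\gamma_g$&$2460$&$31$&$51$&$2500$\\ \hline
\end{tabular}
\end{center}
First set the reverse rates $q_1^+$ and $q_2^-$ to zero. In the order of the table, $A(1/2)$ has diagonal $(0,-1,-1,-20)$ and null vector $\Pst=(1,20,420,1)/442$. The Jacobian at the equilibrium $(1-\frac1{2w})\Pst$ is $A(1/2)-(w-\frac12)B\Pst\one^\top$. With $\theta:=5000(w-\frac12)/442$, its characteristic polynomial is $\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$, where
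\[
a_1=22+10.8\,\theta,\quad a_2=41+276.8\,\theta,\quad a_3=20+1658\,\theta,\quad a_4=8840\,\theta .
\]
Stability is decided by the sign of the Hurwitz determinant $a_1a_2a_3-a_3^2-a_1^2a_4$. At $z=0$ it is about $8.2\times10^8$, so the equilibrium is stable. At $z=0.7$, where $w=0.51$, it is about $-2.3\times10^5$, so the equilibrium is linearly unstable.

Both conclusions persist for small positive reverse rates. By Lemmas~\ref{lem:eq} and~\ref{lem:null}, the prevalence at $z=0.7$ then has no limit for almost every initial state. Now lower $\gamma_{11}$ from $2500$ to $2480$, a change of less than one percent. This removes the epistasis, and every trajectory converges at every fixed protection level.

\section{Conclusion}\label{sec:conc}

For well-mixed SIS epidemics with bi-directional mutation at two-allele sites, the convergence found for two strains extends to any number of sites, provided that they do not interact. Any interaction permits waves for suitable additive effects, mutation rates and protection level, and the protection game may then have no SNE.

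Three questions remain open. Lemma~\ref{lem:site} uses that a site has two alleles, and we do not know whether Theorem~\ref{thm:gas} holds for larger alphabets when the mutation rate depends only on the target allele. Theorem~\ref{thm:game} covers slow revision only. Finally, the product structure behind Proposition~\ref{prop:diss} is lost on a general contact network, where a different argument would be needed.

\appendix

\section{Proof of Theorem~\ref{thm:waves}}\label{app:waves}

\textbf{Step 1: A three-dimensional oscillator.}
For $\kappa>0$ and $\eps\ge0$, consider
\begin{equation}\label{eq:three}
\begin{gathered}
X_0'=\tilde uX_0,\qquad X_1'=X_0-X_1+\eps\tilde uX_1,\qquad X_2'=X_1-X_2+\eps\tilde uX_2,\\
\tilde u=\kappa-X_2-\eps X_1-\eps^2X_0 .
\end{gathered}
\end{equation}
At $\eps=0$ this is the delayed logistic equation mentioned in the introduction. We verify its Hopf bifurcation for completeness. With $X_0=\kappa e^y$ we have $y'=\kappa-X_2$ and $y''=X_2-X_1$, so the system is equivalent to
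\[
y'''+2y''+y'+\kappa(e^y-1)=0 .
\]
The characteristic polynomial at $y=0$ is $\chi(\lambda)=\lambda(\lambda+1)^2+\kappa$. At $\kappa=2$ it equals $(\lambda+2)(\lambda^2+1)$, and the root $\mathrm i$ moves with velocity $d\lambda/d\kappa=-1/\chi'(\mathrm i)=(1+2\mathrm i)/10$.

To find the normal form $\zeta'=\mathrm i\zeta+\ell\,\zeta|\zeta|^2+\cdots$ at $\kappa=2$, substitute
\[
y=\zeta+\bar\zeta+h_{11}|\zeta|^2+h_{20}\zeta^2+\bar h_{20}\bar\zeta^2+\cdots .
\]
The coefficients of $|\zeta|^2$, $\zeta^2$ and $\zeta|\zeta|^2$ give
\[
\chi(0)h_{11}+2=0,\qquad\chi(2\mathrm i)h_{20}+1=0,\qquad\chi'(\mathrm i)\,\ell+2\big(h_{11}+h_{20}+\tfrac12\big)=0 .
\]
Hence $h_{11}=-1$, $h_{20}=(1-\mathrm i)/12$ and $\ell=-(3+11\mathrm i)/60$. Since $\Real\ell<0$, the bifurcation is supercritical \cite{Kuznetsov}.

Fix $\kappa$ slightly larger than $2$, and then fix a small $\eps>0$. System \eqref{eq:three} has a positive hyperbolic attracting periodic orbit. It also has a positive hyperbolic, linearly unstable equilibrium, at which $\tilde u=0$ and $X_0=X_1=X_2$.

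\medskip\noindent
\textbf{Step 2: Choice of the rates.}
On some two-dimensional face, the mixed differences $E_\beta$ and $E_\gamma$ of $\hat\beta$ and $\hat\gamma$ are not both zero. Choose $s\in(\alpha,1)$ with $sE_\beta\ne E_\gamma$. Relabel so that sites $1$ and $2$ vary on this face and all other sites carry allele $0$, and name its strains by their first two alleles. Exchanging the two labels at site $1$ reverses both mixed differences, so we may assume $sE_\beta<E_\gamma$. Let $Z:=\{10,00,01\}$.

An additive function can take arbitrary values on $Z$, and its coefficients at sites $3,\dots,n$ remain free. Fix $H>|E_\beta|$. Add an additive function to $\hat\beta$ to obtain $\beta$ with
\[
\beta_{10}=H,\qquad\beta_{00}=\beta_{01}=\eps H .
\]
Then $\beta_{11}=H+E_\beta>0$. Take the remaining coefficients so large that $\beta>0$ everywhere.

Similarly, add an additive function to $\hat\gamma$ to obtain $\gamma^\circ$ with $\gamma^\circ=s\beta$ on $Z$. Then $\gamma^\circ_{11}=sH+E_\gamma>s\beta_{11}$. Take the remaining coefficients so large that
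\[
D_g:=\gamma^\circ_g-s\beta_g>0\qquad\text{for all }g\notin Z .
\]
On $Z$ we have $D_g=0$.

Let $h$ be an additive function with values $-2/\eps$, $1-1/\eps$ and $1$ at the strains $10$, $00$ and $01$. For small $\delta>0$, set
\[
\gamma=\gamma^\circ+\delta h,\qquad q_1^-=q_2^+=\delta/\eps,\qquad w(z_0)=s+\delta\kappa/H,
\]
and let every other mutation rate be $\delta^2$. All rates are positive, $z_0\in(0,1)$, and $(\beta,\gamma)$ has the same interactions as $(\hat\beta,\hat\gamma)$. Write $M=\delta M_1+\delta^2M_2$.

\medskip\noindent
\textbf{Step 3: Proof of (a) and (b).}
Put $x=Hw(z_0)I/\delta$ and $\tilde u=\kappa-\one^\top x$, so that $\sigma=s+\delta\tilde u/H$. In the time $\tau=\delta t$, \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
x_g'=\Big(\frac{\beta_g}{H}\tilde u-h_g-\frac{D_g}{\delta}\Big)x_g+\big((M_1+\delta M_2)x\big)_g .
\end{equation}
This has the form in Proposition~\ref{prop:fenichel}, with fast variables $x_g$, $g\notin Z$. Under $M_1$, strain $10$ mutates to $00$ and to $11$, and strain $00$ mutates to $01$, each at rate $1/\eps$. Strain $01$ does not mutate. The reduced system is therefore
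\[
x_{10}'=\tilde ux_{10},\qquad x_{00}'=\frac{x_{10}}{\eps}-x_{00}+\eps\tilde ux_{00},\qquad x_{01}'=\frac{x_{00}}{\eps}-x_{01}+\eps\tilde ux_{01}.
\]
With $(x_{10},x_{00},x_{01})=(\eps^2X_0,\eps X_1,X_2)$, this is \eqref{eq:three}. Its attracting periodic orbit and its linearly unstable equilibrium persist in \eqref{eq:scaled} for small $\delta$.

We check that both lie in $\Omega$. Their components in $Z$ are positive. The other components form a solution, bounded on the whole real line, of a linear Metzler system with nonnegative forcing. For small $\delta$ its column sums are at most $-1$, so variation of constants from $\tau=-\infty$ shows that these components are nonnegative. Also $N=O(\delta)<1$.

By Lemma~\ref{lem:eq}, the equilibrium is $\Ist(z_0)$, and $N$ is not constant on the periodic orbit. The same lemma shows that a nonzero trajectory along which $N$ converges must tend to $\Ist(z_0)$. Such trajectories form a null set by Lemma~\ref{lem:null} with $k=0$. This proves (a) and (b).

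\medskip\noindent
\textbf{Step 4: Proof of (c).}
At the equilibrium of Step 3, $\tilde u\to0$ as $\delta\to0$. Hence $\sst=s+o(\delta)$, and $\Pst$ tends to a vector that is positive on $Z$ and zero elsewhere. Recall that $\sst$ and $\Pst$ do not depend on $z$. The Jacobian at $\Ist(0)$ is
\[
J_\delta=A(\sst)-y^\delta\one^\top,\qquad y^\delta:=(1-\sst)B\Pst\to y,
\]
where $y$ is positive on $Z$ and zero elsewhere. The limit of $J_\delta$ is block triangular, with eigenvalues $-D_g$ for $g\notin Z$, $-\one^\top y$, and a double zero. It remains to locate the two eigenvalues that tend to zero.

We have $A(\sst)=-\diag(D)+\delta(M_1-\diag(h))+o(\delta)$, and the $Z$-block of $M_1-\diag(h)$ is
\[
\hat A=\begin{bmatrix}0&0&0\\1/\eps&-1&0\\0&1/\eps&-1\end{bmatrix}.
\]
For $\lambda\notin\{0,-1\}$, taking Schur complements gives
\[
\delta^{-3}\det(\delta\lambda-A(\sst))\to\lambda(\lambda+1)^2\prod_{g\notin Z}D_g,\qquad
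\delta(\delta\lambda-A(\sst))^{-1}\to(\lambda-\hat A)^{-1}\oplus0 .
\]
By the rank-one determinant formula, $\delta^{-2}\det(\delta\lambda-J_\delta)$ tends to $\prod_{g\notin Z}D_g$ times
\[
y_{10}\Big((\lambda+1)^2+\frac{\lambda+1}{\eps}+\frac1{\eps^2}\Big)+y_{00}\,\lambda\Big(\lambda+1+\frac1\eps\Big)+y_{01}\,\lambda(\lambda+1).
\]
These are polynomials of bounded degree, so the convergence is locally uniform on $\mathbb C$. The limit is a quadratic with positive coefficients, and its roots $\lambda_1,\lambda_2$ have negative real parts. By Hurwitz's theorem, the two remaining eigenvalues of $J_\delta$ are $\delta(\lambda_j+o(1))$. This proves (c).

For fixed small $\delta$, the eigenvalue conditions and the hyperbolic periodic orbit persist under small changes of the parameters. \qed

\section{Proof of Theorem~\ref{thm:near}}\label{app:near}

\textbf{Step 1: An unstable chain.}
Let $a_1,\dots,a_m\in[-1,1]$. Put $\tilde\beta_0=1$ and $\tilde\beta_j=1+\eps a_{m-j+1}$ for $1\le j\le m$, and consider
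\begin{equation}\label{eq:chain}
X_0'=\tilde uX_0,\qquad X_j'=X_{j-1}-X_j+\tilde u\tilde\beta_jX_j\quad(1\le j\le m),\qquad\tilde u=1-X_m .
\end{equation}
At the equilibrium $X=\one$, the eigenvalue equations are
\[
\lambda\xi_0=-\xi_m,\qquad(\lambda+1)\xi_j=\xi_{j-1}-\tilde\beta_j\xi_m .
\]
For $\lambda=0$ they force $\xi=0$, so the Jacobian is nonsingular. For $\Real\lambda>0$, put $\zeta=1/(1+\lambda)$. Solving the recursion shows that $\lambda$ is an eigenvalue exactly when $1+\zeta^m/\lambda+\sum_{j=1}^m\tilde\beta_j\zeta^{m-j+1}=0$, that is, when
\begin{equation}\label{eq:root}
\sum_{l=1}^ma_l\zeta^l=-\frac1{\eps(1-\zeta)} .
\end{equation}

Take $\zeta=\varrho e^{\mathrm i\theta}$ with $\varrho=1-\theta^2$ and $\theta>0$ small. Then $\Real\lambda=\varrho^{-1}\cos\theta-1>0$. For every angle $\psi$,
\[
\sum_{l\ge1}\big|\Real(e^{\mathrm i\psi}\zeta^l)\big|\ \ge\ \sum_{l\ge1}\varrho^l\cos^2(l\theta+\psi)\ \ge\ \frac{\varrho}{2(1-\varrho)}-\frac1{2|1-\varrho e^{2\mathrm i\theta}|}\ =\ \frac1{2\theta^2}-O\Big(\frac1\theta\Big).
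\]
The right side of \eqref{eq:root} has modulus $O(1/\theta)$. Fix $\theta$ small and then $m$ large, so that $\sum_{l=1}^m|\Real(e^{\mathrm i\psi}\zeta^l)|$ exceeds this modulus for all $\psi$. This sum is the support function of the compact convex set $\{\sum_{l=1}^ma_l\zeta^l:\ a_l\in[-1,1]\}$. The set therefore contains the right side of \eqref{eq:root}. We fix $a_1,\dots,a_m$ satisfying \eqref{eq:root}, which makes the equilibrium of \eqref{eq:chain} linearly unstable.

\medskip\noindent
\textbf{Step 2: Embedding in the genome.}
Let $\Lambda>0$, $n>m$ and $\delta>0$. Set $q=\delta\Lambda/n$ and $w(z_0)=s+\delta$. Put $d_0=0$ and $d_j=1$ for $j\ge1$, and define
\[
(\beta_g,\gamma_g)=\begin{cases}\big(\tilde\beta_j,\ s\tilde\beta_j+\delta(d_j-\Lambda)\big),&|g|=j\le m,\\ (1,\ s+\eps),&|g|>m.\end{cases}
\]
For small $\delta$, these rates satisfy the bounds in the theorem and $z_0\in(0,1)$.

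The subspace on which $I_g$ depends only on $|g|$ is invariant. On it, use the coordinates $x_j=\delta^{-1}w(z_0)\sum_{|g|=j}I_g$ and the time $\tau=\delta t$. With $\tilde u=1-\sum_jx_j$ and $x_{-1}=0$,
\[
x_j'=(\tilde u\tilde\beta_j-d_j)x_j+\frac\Lambda n\big((n-j+1)x_{j-1}+(j+1)x_{j+1}\big),\qquad0\le j\le m .
\]
The variables $x_j$ with $j>m$ are fast, with decay rate $\eps/\delta$. The reduced system is obtained by setting them to zero, and its dimension $m+1$ does not depend on $n$. As $n\to\infty$, its mutation term tends to $\Lambda x_{j-1}$. In the variables $X_j=\Lambda^{m-j}x_j$, this limit is \eqref{eq:chain} with $\tilde u=1-\sum_j\Lambda^{j-m}X_j$, which tends to \eqref{eq:chain} as $\Lambda\to\infty$.

Choose $\Lambda$ large, then $n$ large, and then $\delta$ small. By the implicit function theorem and Proposition~\ref{prop:fenichel}, the linearly unstable equilibrium persists. It lies in $\Omega$ by the argument in Step 3 of Appendix~\ref{app:waves}, so it is $\Ist(z_0)$. An eigenvalue on an invariant subspace is an eigenvalue of the full Jacobian. Lemmas~\ref{lem:eq} and~\ref{lem:null} now give the result. \qed

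\section{Proof of Convergence in Theorem~\ref{thm:game}(a)}\label{app:smith}

Write $w=w(z(t))$. Constants denoted by $C$ do not depend on $k$, on the trajectory or on time.

\medskip\noindent
\textbf{Step 1: Uniform lower bounds.}
Let $Y=v^\top I$, and let $v_-$ and $v_+$ be the smallest and largest entries of $v$. Then $v_-N\le Y\le v_+N$. By \eqref{eq:v}, $\dot Y/Y$ equals $u$ times a factor that is at least $\beta_0$. Moreover,
\[
w-\sst-N\ \le\ u\ \le\ w-\sst-\alpha N .
\]
Choose $N_1>0$ such that $\Delta R\le-\cp/2$ whenever $N\le N_1$. Choose $\eta>0$ with $\sst+2\eta<1$ and $3\eta v_+/(\alpha v_-)\le N_1$.

If $w\le\sst+2\eta$ and $Y\ge3\eta v_+/\alpha$, then $\dot Y/Y\le-\eta\beta_0$. Hence there is $T_1$, independent of $k$ and of the trajectory, such that $N(t)\le N_1$ whenever $w\le\sst+2\eta$ throughout $[t-T_1,t]$. Since $|\dot w|\le Ck$, we may take $k$ so small that $w$ changes by at most $\eta$ in time $T_1$. Then $t\ge T_1$ and $w(t)\le\sst+\eta$ imply $N(t)\le N_1$, and so
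\[
\dot w=k(1-w)\,|\Delta R|\ \ge\ k\eta\cp/2 .
\]
Consequently $w\ge\sst+\eta$ from some time on. After that time, $\dot Y/Y\ge\eta\beta_0/2$ whenever $Y\le\eta v_-/2$. Shifting the time origin, we may assume that $I(0)$ is positive and that
\[
w\ge\sst+\eta,\qquad N\ge N_0:=\frac{\eta v_-}{2v_+}\qquad\text{for all }t\ge0 .
\]

\medskip\noindent
\textbf{Step 2: The epidemic tracks its equilibrium.}
Let $\Nst(w)=1-\sst/w\ge N_0$, so that $u=w(\Nst(w)-N)$. Define
\[
V(N,w):=\int_{\Nst(w)}^N\frac{\sst-w(1-y)}{y}\,dy\ \ge0 .
\]
The integrand vanishes at the lower limit, so $|\partial_wV|\le|N-\Nst(w)|/N_0\le C|u|$. Therefore
\[
\dot V\le-u\dot N/N+C|u||\dot z| .
\]
Write $\|\cdot\|$ for the norm of $L^2(0,T)$, and $C_*$ for constants that may depend on $k$ and the trajectory but not on $T$. By \eqref{eq:diss}, $\frac{\beta_0}2\|u\|^2\le C_*+C\|u\|\|\dot z\|$. Hence
\begin{equation}\label{eq:ubound}
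\|u\|\le C_*+C\|\dot z\| .
\end{equation}
The error $E:=\Delta R(I)-\Delta R^\star(z)$ satisfies $|E|\le C(|u|+|P-\Pst|_1)$. By \eqref{eq:comp}, Young's convolution inequality and \eqref{eq:ubound}, we get $\|E\|\le C_*+C\|\dot z\|$.

\medskip\noindent
\textbf{Step 3: Convergence.}
By \eqref{eq:smith}, $\dot z$ equals $k\,\Delta R(I)$ times a number in $[0,1]$. Thus $\dot z^2\le k\dot z\,\Delta R(I)$, and
\[
\|\dot z\|^2\ \le\ k\int_{z(0)}^{z(T)}\Delta R^\star(y)\,dy+k\|\dot z\|\|E\|\ \le\ C_*+C_*\|\dot z\|+kC\|\dot z\|^2 .
\]
If $kC<1$, then $\dot z$ is square integrable on $[0,\infty)$, and by \eqref{eq:ubound} so is $u$. Both are Lipschitz in $t$, so both tend to zero. By \eqref{eq:comp}, $I-\Ist(z)\to0$. Every limit point of the trajectory is therefore a rest point with $N\ge N_0$. By Lemma~\ref{lem:rest}, it is $(\Ist(\zne),\zne)$. \qed

\end{document}
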